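\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cc}{\mathbb C}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{\Large Determining Piecewise Exponential Sums with Unknown Separated Knots by Few Fourier Coefficients}
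\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider functions on $[0,P)$ that consist of at most $K$ pieces of length at least $\delta$, where each piece is an extended exponential sum of order at most $N$. Knots, frequencies, multiplicities and coefficients are unknown. We prove that any $CKN\log^8(2KNP/\delta)$ consecutive Fourier coefficients determine such a function within this class, up to $P$-periodic exponentials whose indices are not among the given ones. The constant $C$ is absolute. The frequencies are arbitrary complex numbers, and we assume neither a bound nor a separation for them. The annihilating filter argument needs a number of coefficients of order $K^2N$, while at least $2KN$ are necessary if $K\delta\le P$. Thus our bound is optimal up to the logarithmic factor. It follows from an inequality of Tur\'an type, which we prove by a weighted maximum principle for the Cauchy transform modulo short exponential sums. The result concerns uniqueness and does not include an efficient algorithm.\\
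\textbf{Keywords:} extended exponential sums, piecewise sinusoidal signals, Fourier coefficients, finite rate of innovation, spectral gap.\\
\textbf{AMS classification:} 42A16, 30E05, 31A05, 41A20, 94A12.
\end{abstract}

\section{Introduction}

Derevianko and Plonka \cite{DP} showed that an extended exponential sum of order $N$ can be reconstructed from at most $2N+2$ of its Fourier coefficients, provided that the indices of its periodic terms are among the given ones. This number depends neither on the size of the frequencies nor on their distances. The present paper studies whether a comparable statement holds for signals that switch from one exponential sum to another at unknown times.

We start with the definitions. The set $\cY_N$ of \emph{extended exponential sums} of order at most $N$ consists of the functions
\[
y(t)=\sum_{j=1}^{M}\Big(\sum_{m=0}^{n_j}\gamma_{j,m}t^m\Big)\ee^{\lambda_jt},\qquad \gamma_{j,m},\lambda_j\in\cc,\qquad \sum_{j=1}^M(1+n_j)\le N .
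\]
The $\lambda_j$ that occur are the \emph{frequencies} of $y$. For $0<\delta\le P$ let $\cY_{K,N}^{\delta}$ be the set of all $f:[0,P)\to\cc$ of the form
\begin{equation}\label{model}
f(t)=y_j(t)\quad\text{for } t_{j-1}\le t<t_j,\qquad y_j\in\cY_N,\qquad t_j-t_{j-1}\ge\delta,
\end{equation}
where $0=t_0<\dots<t_{K'}=P$ and $K'\le K$. We call $f$ a \emph{piecewise exponential sum} with \emph{knots} $t_j$. The class contains piecewise polynomials with free knots, frequency shift keyed signals, and sequences of damped tones. Its elements depend on at most $2KN$ complex and $K-1$ real parameters. Our data are Fourier coefficients
\[
c_k(f)=\frac1P\int_0^Pf(t)\,\ee^{-2\pi\ii kt/P}\dd t .
\]

Two special cases are well understood. For one piece, $c_k(f)$ is a rational function of $k$, apart from finitely many indices, and rational interpolation applies \cite{PPD,DP,DPP}. For polynomial pieces, $k^Nc_k(f)$ is an extended exponential sum in $k$, and Prony's method applies \cite{Eck,VMB,PW}. In both cases $O(KN)$ coefficients suffice. For real frequencies the same order follows from the Sturm--Hurwitz theorem on sign changes of functions with a spectral gap, see \cite{EN}. That argument loses its force for large imaginary frequencies. For related counting problems see \cite{DKP}.

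In general, the two structures are mixed. Up to finitely many indices,
\begin{equation}\label{mixed}
c_k(f)=\sum_j r_j(k)\,\ee^{-2\pi\ii kt_j/P},
\end{equation}
where the rational functions $r_j$ have different unknown denominators. Berent, Dragotti and Blu \cite{BDB} studied this model for sinusoidal pieces in the framework of sampling at a finite rate of innovation. Their global method annihilates all frequencies and all knots at once, and its number of moments grows faster than linearly in $K$. Their local method uses samples that separate the knots in time. Batenkov \cite{Bat} and Batenkov and Binyamini \cite{BB} treated moments of piecewise solutions of one common differential equation. For (\ref{model}) such an equation has order up to $KN$. Equivalently, one multiplies (\ref{mixed}) by a common denominator and obtains an exponential sum of order $K^2N$ in $k$. We know of no better bound in the literature that is independent of both the frequencies and the knots.

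We show that almost linearly many coefficients suffice. By Theorem \ref{thm:unique}, two functions in $\cY^\delta_{K,N}$ that share
\begin{equation}\label{count}
C\,KN\log^8(2KNP/\delta)
\end{equation}
consecutive Fourier coefficients differ only by $P$-periodic exponentials with other indices. This exception is unavoidable and already occurs in \cite{DP}. It disappears if the Fourier transform is sampled with a slightly smaller step (Corollary \ref{cor:ft}). The frequencies do not enter (\ref{count}), and the minimal length $\delta$ enters only logarithmically. Hence the data need not resolve any knot or cover any frequency. If $P/\delta$ is bounded by a power of $KN$, then (\ref{count}) is the number of parameters up to a power of its logarithm. We obtain the result from an inequality in the spirit of Tur\'an's lemma \cite{Naz} and of Taylor domination \cite{BY}, see Theorem \ref{thm:main}.

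The idea is to avoid the common denominator. Near each point of the complex plane, we measure how far the Cauchy transform of $f$ is from an exponential sum of order only $N$ times a power of a logarithm. Let $\cM$ be the largest of these errors with respect to a suitable weight. Strict subharmonicity of the weight yields much better approximants of somewhat larger order. We then follow each of their terms along superlevel sets, and find that it is negligible or stems from one of a few pieces. This restores the original order and shows that $\cM$ is at most $\cM/2$ plus a multiple of the data. The tools are classical. Subharmonic weights and level sets of complex phases come from Carleman estimates and the method of steepest descent, see \cite{Sj}. Lemma \ref{lem:level} uses the nondegeneracy argument for the obstacle problem \cite{Caf}.

\textbf{Outline.} Section \ref{sec:structure} describes the Fourier coefficients and the Cauchy transform. Section \ref{sec:local} contains local estimates for exponential sums. In Section \ref{sec:weight} we construct the weight and study its superlevel sets. The main inequality is proved in Section \ref{sec:main}. Section \ref{sec:unique} gives the uniqueness theorems and the lower bound, and Section \ref{sec:concl} lists open questions.

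\textbf{Notation.} We write $\partial=\mathrm d/\mathrm dz$, and $D(z,r)$ is the closed disc with center $z$ and radius $r$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. In Sections \ref{sec:structure}--\ref{sec:main} we take $P=1$.

\section{Fourier Coefficients of Piecewise Exponential Sums}\label{sec:structure}

We have to study differences of two signals, whose knots may form arbitrarily close pairs. Let $0<\delta\le1$. A $1$-periodic function $f$ is \emph{of type} $(K,N,\delta)$ if there is a set of knots $\cX=\{t_1,\dots,t_K\}+\zz$, with $0\le t_1<\dots<t_K<1$, such that
\begin{description}
\item[(1)] on each component of $\rr\setminus\cX$, called a piece, $f$ agrees with an element of $\cY_N$;
\item[(2)] every interval of length less than $\delta$ contains at most two knots.
\end{description}
For $x\in\rr\setminus\cX$, let $y_x\in\cY_N$ be the sum that agrees with $f$ near $x$.

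A polynomial is \emph{normalized} if it is a product of factors $(\xi-\lambda)/(1+|\lambda|)$. The moduli of its coefficients then add up to at most $1$. All divisors and least common multiples below are normalized. We say that $q$ \emph{annihilates} a piece if $q(\partial)y_x=0$ for $x$ in this piece. Let $q_f$ be the normalized polynomial of least degree that annihilates all pieces. Since translation preserves annihilators, $\deg q_f\le KN$.

The \emph{Cauchy transform} of $f$ is
\begin{equation}\label{G}
G(z)=\int_0^1\frac{f(t)\dd t}{1-\ee^{2\pi\ii(z-t)}}=
\begin{cases}\phantom{-}\sum_{k\ge0}c_k(f)\,\ee^{2\pi\ii kz},&\im z>0,\\[1mm]
-\sum_{k<0}c_k(f)\,\ee^{2\pi\ii kz},&\im z<0.\end{cases}
\end{equation}

\begin{lemma}\label{lem:G}
Near $x\in\rr\setminus\cX$, the upper and lower parts of $G$ extend to holomorphic functions $G_+$ and $G_-$ with $G_+-G_-=y_x$. If $q$ annihilates all pieces that meet an open disc, then $q(\partial)G$ is meromorphic in this disc. Its poles are knots and have order at most $\deg q$.
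\end{lemma}

\begin{proof}
As a function of $t$, the kernel in (\ref{G}) has simple poles at $z+\zz$ with residue $1/(2\pi\ii)$. The first claim follows by deforming the path of integration near $x$. Further, $q(\partial)G$ is the Cauchy transform of the distribution $q(\partial)f$. Inside the disc, this distribution is a combination of derivatives of order less than $\deg q$ of point masses at knots.
\end{proof}

For comparison we recall the classical argument.

\begin{remark}\label{rem:classic}
The distribution $q_f(\partial)f$ is supported on $\cX$. Hence
\[
q_f(2\pi\ii k)\,c_k(f)=\sum_{j=1}^K\pi_j(k)\,\ee^{-2\pi\ii kt_j}
\]
with polynomials $\pi_j$ of degree less than $KN$. This sequence satisfies a recurrence of order $K^2N$, and so it is zero if $K^2N$ consecutive terms vanish. The count is wasteful because every frequency is charged to every knot.
\end{remark}

\section{Local Estimates for Exponential Sums}\label{sec:local}

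Fix $f\ne0$ of type $(K,N,\delta)$, and put
\[
B=\max\{B_0,\,KN/\delta\},\qquad \ell=\log B,\qquad \rho=B^{-20}.
\]
Here $B_0$ is a large absolute constant. It is chosen last, and the constants $C,c$ do not depend on it. In this section $1\le n\le B^3$. For normalized $q$ of degree at most $n$, Cauchy's estimate gives
\begin{equation}\label{cauchy}
|q(\partial)F(z)|\le B^{Cn}\max_{D(z,\rho/2)}|F|
\end{equation}
for holomorphic $F$. The next lemma is a converse. As in (\ref{cauchy}), the bound does not depend on the zeros of $q$.

\begin{lemma}\label{lem:solve}
Let $S\subset D(0,B/2)$ be compact and convex, and let $F$ be holomorphic near the closed $\rho$-neighborhood $S_\rho$ of $S$. For every normalized $q$ of degree at most $n$ there is $h\in\ker q(\partial)$ with
\[
\max_S|F-h|\le B^{Cn}\max_{S_\rho}|q(\partial)F| .
\]
\end{lemma}

\begin{proof}
Let $0\le t\le\rho-\rho/n$, and let $W$ be holomorphic near $S_\rho$ with $|W|\le1$ on $S_{t+\rho/n}$. Let $a$ maximize $\re(\lambda a)$ on $S_{t+\rho/n}$. Then
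\[
u(w)=(1+|\lambda|)\int_a^w\ee^{\lambda(w-\zeta)}W(\zeta)\dd\zeta
\]
is holomorphic near $S_\rho$ and solves $(u'-\lambda u)/(1+|\lambda|)=W$. For $w\in S_t$ we have $\re(\lambda(a-w))\ge|\lambda|\rho/n$. Therefore
\[
|u(w)|\le2B(1+|\lambda|)\int_0^1\ee^{-s|\lambda|\rho/n}\dd s\le2B(1+n/\rho)\le B^C .
\]
Repeating this for each factor of $q$, we obtain a solution of $q(\partial)u=q(\partial)F$ with the required bound on $S$. Take $h=F-u$.
\end{proof}

Let $E=\ker q_f(\partial)$. We join two zeros of $q_f$ if their distance is less than $B^{-3}$, and call the connected components \emph{clusters}. There are at most $B$ clusters, and each has diameter at most $B^{-2}$. Fix a point $\lambda_\beta$ in each cluster $\beta$. Every $h\in E$ splits uniquely as $h=\sum_\beta h_\beta$, where $h_\beta$ has its frequencies in $\beta$. We use the seminorms
\[
\|h\|_\beta=\max_{|z|\le B}\big|h_\beta(z)\,\ee^{-\lambda_\beta z}\big| .
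\]
Thus $|h_\beta(z)|\le\|h\|_\beta\,\ee^{\re(\lambda_\beta z)}$ for $|z|\le B$. Conversely, a small disc controls each seminorm.

\begin{lemma}\label{lem:comp}
Let $h\in E$ have order at most $n$, and let $|z|\le B/2$. Let $p$ be a divisor of $q_f$ of degree at most $n$ without zeros in $\beta$, for instance $p=1$. Then
\[
\|h\|_\beta\,\ee^{\re(\lambda_\beta z)}\le B^{Cn}\max_{D(z,\rho)}|p(\partial)h| .
\]
\end{lemma}

\begin{proof}
Assume $h_\beta\neq0$ and that the maximum is at most $1$. Let $\tilde p$ be the product of $p$ and the minimal normalized annihilator of $h-h_\beta$. It has degree at most $2n$, and its zeros lie in other clusters. By (\ref{cauchy}), $|\tilde p(\partial)h_\beta|\le B^{Cn}$ on $D(z,\rho/2)$. Put
\[
g(w)=\ee^{-\lambda_\beta w}h_\beta(w),\qquad g_1=\tilde p(\partial+\lambda_\beta)g=\ee^{-\lambda_\beta w}\,\tilde p(\partial)h_\beta .
\]
Let $w_0$ maximize $\re(\lambda_\beta w)$ on $D(z,\rho/4)$. Cauchy's estimate on $D(w_0,\rho/8)$ yields
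\[
|g_1^{(j)}(w_0)|\le\kappa:=B^{Cn}\ee^{-\re(\lambda_\beta z)-|\lambda_\beta|\rho/8},\qquad 0\le j<n .
\]
Let $a(\xi)=\sum_ka_k\xi^k$ be the minimal monic annihilator of $g$. It also annihilates $g_1$, and its zeros lie in $\beta-\lambda_\beta\subset D(0,B^{-2})$. Put
\[
b(\xi)=\sum_ka_k\sum_{j<k}g_1^{(j)}(w_0)\,\xi^{k-1-j},
\]
so that $b/a$ is the Laplace transform of $g_1(w_0+\cdot)$. We integrate over the boundary of the $\frac12B^{-3}$-neighborhood of $\beta-\lambda_\beta$ and claim that
\[
g(w)=\frac1{2\pi\ii}\oint\frac{b(\xi)\,\ee^{\xi(w-w_0)}}{a(\xi)\,\tilde p(\xi+\lambda_\beta)}\dd\xi .
\]
Indeed, both sides have their frequencies in $\beta-\lambda_\beta$. The operator $\tilde p(\partial+\lambda_\beta)$ is injective on such sums and maps both sides to $g_1$.

The contour has length at most $1$. On it we have $|b|\le n2^n\kappa$, $|a|\ge B^{-Cn}$, and $|\ee^{\xi(w-w_0)}|\le C$ for $|w|\le B$. Each factor of $\tilde p(\xi+\lambda_\beta)$ has modulus at least $cB^{-3}/(1+|\lambda_\beta|)$. Hence $\|h\|_\beta\le B^{Cn}(1+|\lambda_\beta|)^{2n}\kappa$. The lemma follows since $(1+t)^{2n}\ee^{-t\rho/8}\le B^{Cn}$ for $t\ge0$.
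\end{proof}

\section{A Subharmonic Weight}\label{sec:weight}

\subsection{Construction of the Weight}

For $|\im z|\le3$ let
\[
\sigma(z)=\big(|\sin\pi z|^2+\delta^2\big)^{1/2},\qquad s(z)=\sum_{j=1}^K\frac1{\sigma(z-t_j)} .
\]
Then $\sigma(z)$ is comparable to $\dist(z,\zz)+\delta$. We fix a parameter $A$ with $1\le A\le N\ell^6$.

\begin{lemma}\label{lem:weight}
There is a smooth $1$-periodic function $\varphi$ on $|\im z|\le3$ that is even in $\im z$, nondecreasing in $|\im z|$, and satisfies
\[
0\le\varphi\le\Theta:=C_0AK\ell^3,\qquad |\nabla\varphi|\le CA\ell^2s,\qquad \Delta\varphi\ge\frac{A\,s}{|\im z|+\delta},
\]
with an absolute constant $C_0\ge1$.
\end{lemma}

\begin{proof}
Write $z=x+\ii\eta$ and $u=\log(\sigma/\delta)$. Then $0\le u\le C\ell$, and $\partial_\eta u\ge0$ for $\eta\ge0$. With $F=\sin\pi z$ we have $\Delta u=2\delta^2|F'|^2/\sigma^4$ and $|\nabla u|^2=|FF'|^2/\sigma^4$. Since $|\cos\pi z|^2+\sigma^2\ge1$,
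\[
\Delta(u^2+u+\eta^2)\ge2|\nabla u|^2+\Delta u+2=2|F'|^2/\sigma^2+2\ge2/\sigma^2 .
\]
Define $H(\eta)$ by $H''=(\eta^2+\delta^2)^{-1/2}$ and $H(0)=H'(0)=0$. Then $|H'|\le C\ell$ and $0\le H\le C\ell\sigma$. Using $|\nabla\sigma|\le C$ and $|\Delta\sigma|\le C/\sigma$, we find
\[
\Delta\frac H\sigma\ge\frac{H''}{\sigma}-\frac{C\ell}{\sigma^2},\qquad
\Big|\nabla\frac H\sigma\Big|\le\frac{C\ell}\sigma,\qquad
\partial_\eta\frac H\sigma\ge-C\ell\,\partial_\eta u\quad(\eta\ge0).
\]
Let $\Phi=H/\sigma+C'\ell\,(u^2+u+\eta^2)$ with a large absolute constant $C'$. Then $\Phi$ is nondecreasing in $|\eta|$, and
\[
0\le\Phi\le C\ell^3,\qquad |\nabla\Phi|\le C\ell^2/\sigma,\qquad \Delta\Phi\ge H''/\sigma .
\]
Take $\varphi(z)=A\sum_{j=1}^K\Phi(z-t_j)$.
\end{proof}

As $B_0$ is large, $\Theta\le B^2$ and $|\nabla\varphi|\le B^2$. In particular, $\varphi$ changes by at most $1$ over distances up to $1000\rho$. We will use this without further mention.

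For $|\im z|\le1$ we define the radius
\[
r(z)=\tfrac1{10}\max\{\delta,\dist(z,\cX)\}.
\]
It satisfies $1/(10B)\le r(z)\le1/8$ and $|\im z|\le10r(z)$. The disc $D(z,3r(z))$ contains at most two knots and so meets at most three pieces. Moreover, $\sigma(z-t_j)\ge c\,r(z)$ for all $j$, and the nearest knot satisfies $\sigma(z-t_j)\le Cr(z)$. Consequently,
\begin{equation}\label{gain}
\Delta\varphi\ge\frac{cA\,s(z)}{r(z)}\ \text{ on } D(z,3r(z)),\qquad
r(z)s(z)\ge\begin{cases}c,&|\im z|\le1,\\ cK,&\frac12\le|\im z|\le1.\end{cases}
\end{equation}

\subsection{Superlevel Sets}

Put $\tau=5\rho$ and $X=10\ell$, and let $\cR=\{\zeta:|\re\zeta|\le X,\ \tau\le\im\zeta\le2\}$. The following lemma is the reason why only few pieces matter near a given point. Its set $\cP_z$ works for all frequencies simultaneously.

\begin{lemma}\label{lem:level}
Let $0\le\re z\le1$, $|\im z|\le1$ and $r=r(z)$. There is a set $\cP_z\subset[-X,X]$ of at most $C\ell^4$ points, containing $\re z$, with the following property. Let $\lambda\in\cc$, $U(\zeta)=\varphi(\zeta)+\re(\lambda\zeta)$ and $w\in\cR\cap D(z,r+\rho)$. Let $\cL$ be the component of $\{\zeta\in\cR:U(\zeta)>U(w)-1\}$ that contains $w$. Then $\cL$ meets the line $\im\zeta=2$, or it contains a point $x+\ii\tau$ with $x\in\cP_z$ or $|x+\ii\tau-w|\le r$.
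\end{lemma}

\begin{proof}
Let $m(t)=|t-\re z|+r$ and $\theta=c'\ell^{-3}$, with a small absolute constant $c'$. Choose $\cP_z\ni\re z,\pm X$ such that each interval $J$ between consecutive points satisfies $|J|\le\theta\min\{1,m(t)\}$ for all $t\in J$. This is possible with $C\ell/\theta$ points.

Suppose that $\cL$ has none of the stated properties. Put $v=U-U(w)+1$ on $\cL$ and $v=0$ elsewhere in $\cR$. This function is continuous, subharmonic in the interior, and zero on the upper side. Let $V=v(w_1)\ge1$ be its maximum on $\cR\cap D(w,r/2)$.

1. We bound $V$ from below. By (\ref{gain}), the function $v(\zeta)-cAs(z)|\zeta-w|^2/r$ is subharmonic in $\cL\cap D(w,r/2)$, for a suitable $c$. It equals $1$ at $w$ and is nonpositive where $v=0$. Since $\cL$ does not meet the lower side within $D(w,r)$, its maximum is attained on the circle $|\zeta-w|=r/2$. Hence
\begin{equation}\label{Vlow}
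V\ge cA\,r\,s(z).
\end{equation}
If $|\lambda|>B^2$, then $U$ increases at a rate of at least $|\lambda|-B^2$ in the direction $\bar\lambda$. The segment of length $r/2$ from $w$ in this direction stays in $\cL$. So in all cases $|\lambda|\le B^2+2V/r$, and therefore $v\le1+\Theta+3X|\lambda|\le B^3V$ on $\cR$.

2. We bound $V$ from above. By the maximum principle, $v$ is at most the sum of two harmonic functions. The first is
\[
CB^3V\ee^{-X}\cosh(\re\zeta)\cos(\im\zeta-1),
\]
which dominates $v$ on the vertical sides and is at most $V/2$ at $w_1$. The second is the Poisson integral, for the half-plane $\im\zeta>\tau$, of the values of $v$ on the lower side. If $x+\ii\tau\in\cL$, then $|x+\ii\tau-w|>r$, and so $|x+\ii\tau-w_1|\ge m(x)/8$. Also $\im w_1\le Cr$. It follows that
\[
V\le Cr\int_{-X}^X\frac{v(x+\ii\tau)}{m(x)^2}\dd x .
\]
Let $x+\ii\tau\in\cL$ with $x\in J$. As $\cL$ misses the endpoints of $J+\ii\tau$, there are $a<x<b$ in $J$ such that $U=U(w)-1$ at $a+\ii\tau$ and at $b+\ii\tau$. At one of these two points, $\re(\lambda\zeta)$ is at least as large as at $x+\ii\tau$. Thus
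\[
v(x+\ii\tau)\le\int_J|\nabla\varphi(t+\ii\tau)|\dd t .
\]
Summing over $J$ and using Lemma \ref{lem:weight}, we get
\[
V\le C\theta rA\ell^2\sum_{j=1}^K\int_{-X}^X\frac{\min\{1,m(t)\}}{m(t)^2\,\sigma(t+\ii\tau-t_j)}\dd t .
\]
Each integral is at most $C\ell/\sigma(z-t_j)$. For the part with $m(t)\le1$, this follows from
\[
\frac{\sigma(z-t_j)}{m(t)\,\sigma(t+\ii\tau-t_j)}\le\frac C{m(t)}+\frac C{\sigma(t+\ii\tau-t_j)} .
\]
For the remaining part, note that $\sigma\le C$ and that the integral of $1/\sigma$ over one period is at most $C\ell$. We conclude that $V\le C\theta\ell^3A\,r\,s(z)$. For small $c'$ this contradicts (\ref{Vlow}).
\end{proof}

\section{An Inequality for the Fourier Coefficients}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_*$ with the following property. Let $f$ be of type $(K,N,\delta)$, and let $L\ge C_*KN\log^8(2KN/\delta)$ be an integer. Then
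\begin{equation}\label{mainineq}
|q_f(2\pi\ii k)\,c_k(f)|\le\ee^{2L+|k|}\max_{|j|\le L}|c_j(f)|\qquad\text{for all }k\in\zz .
\end{equation}
\end{theorem}

The proof occupies this section. We choose
\[
d=\lceil C_1N\ell^4\rceil,\qquad A=C_2\,d\,\ell,\qquad L=\lceil4\Theta\rceil .
\]
Here $C_1$ is such that $3N(|\cP_z|+1)\le d$ in Lemma \ref{lem:level}. The absolute constant $C_2$ is large compared with all constants $C$ and $1/c$ below. Finally $B_0$ is taken large, so that $A\le N\ell^6$ and $L\le B^2$. We have $L\le C_*KN\log^8(2KN/\delta)$ for a suitable $C_*$. It suffices to treat this $L$, because the right side of (\ref{mainineq}) increases with $L$. The choice of $C_2$ ensures that $B^{C(d+KN)}\le\ee^{cAK}$ and $B^{Cd}\le\ee^{cA}$.

Let $\mu=\max_{|j|\le L}|c_j(f)|$. The quantity to be estimated is
\begin{equation}\label{M}
\cM=\sup_{|\im z|\le1}\ \min_{\substack{q\mid q_f\\ \deg q\le d}}\ \max_{\substack{w\in D(z,r(z))\\|\im w|\ge6\rho}}|q(\partial)G(w)|\,\ee^{\varphi(w)} .
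\end{equation}
It is finite by periodicity. Put $R=q_f(\partial)G$. Applying (\ref{cauchy}) to $q_f/q$, we obtain
\begin{equation}\label{Rbound}
|R(z)|\le B^{CKN}\cM\qquad\text{for }7\rho\le|\im z|\le1 .
\end{equation}
We will prove $\cM\le B^{Cd}\ee^L\mu$, and may assume that $\cM>0$.

\subsection{Local Improvement}

\begin{lemma}\label{lem:improve}
Let $|\im z|\le1$ and $r=r(z)$. There is a divisor $q^*$ of $q_f$ of degree at most $2d$ that annihilates all pieces meeting $D(z,r)$ and satisfies
\[
|q^*(\partial)G(w)|\,\ee^{\varphi(w)}\le B^{Cd}\,\ee^{-cArs(z)}\cM
\]
for all $w\in D(z,r/8)$ with $\dist(w,\cX)\ge\rho$.
\end{lemma}

\begin{proof}
By periodicity we may assume $0\le\re z\le1$. Let $q^*$ be the least common multiple of the minimizer in (\ref{M}) and the minimal annihilators of the at most three pieces that meet $D(z,r)$. Put $W=q^*(\partial)G$. By (\ref{cauchy}),
\begin{equation}\label{Wgood}
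|W(\zeta)|\,\ee^{\varphi(\zeta)}\le B^{Cd}\cM\qquad\text{for }\zeta\in D(z,r/2),\ |\im\zeta|\ge7\rho .
\end{equation}

1. Near the real axis we need the crude bound
\begin{equation}\label{Wbad}
|W(\zeta)|\le\ee^{B^3}\cM\qquad\text{for }\zeta\in D(z,3r/8),\ |\im\zeta|<7\rho,\ \dist(\zeta,\cX)\ge30\rho .
\end{equation}
The function $R(\zeta)\prod_j(\ee^{2\pi\ii\zeta}-\ee^{2\pi\ii t_j})^{KN}$ is entire and periodic. By (\ref{Rbound}) and the maximum principle, $|R|\le B^{CK^2N}\cM$ at all points of $|\im\zeta|\le1$ with distance at least $\rho$ from $\cX$.

Now let $\zeta$ be as in (\ref{Wbad}). Lemma \ref{lem:solve}, applied to $W$ and $q_f/q^*$, gives $h\in E$ with $|W-h|\le B^{CK^2N}\cM$ on $D(\zeta,20\rho)$. By (\ref{Wgood}), $|h|\le B^{C(K^2N+d)}\cM$ on the discs of radius $\rho$ around the two points $\re\zeta\pm10\ii\rho$. Lemma \ref{lem:comp} gives a bound of the same form for $\|h\|_\beta\ee^{\re(\lambda_\beta\,\cdot)}$ at these two points. By monotonicity, it also holds at the point $\zeta$ between them. Summing over $\beta$ proves (\ref{Wbad}).

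2. Let $\varpi(\zeta)=\prod(\zeta-t)^{2d}$, where $t$ runs through the at most two knots in $D(z,r)$. Inside this disc, $\varpi W$ is holomorphic and $|\varpi|\le1$. Given $w$, choose a circle around $w$ with radius in $[r/8,r/4]$ that has distance at least $30\rho$ from $\cX$. The fraction of this circle in the strip $|\im\zeta|<7\rho$ is at most $C\sqrt{\rho/r}\le B^{-9}$. By (\ref{Wgood}) and (\ref{Wbad}), the mean of $\log|\varpi W|+\varphi$ over the circle is at most
\[
\log\cM+Cd\ell+B^{-9}(B^3+\Theta).
\]
The mean of $\log|\varpi W|$ is at least its value at $w$. By (\ref{gain}), the mean of $\varphi$ is at least $\varphi(w)+cArs(z)$. Since $|\varpi(w)|\ge\rho^{4d}$, the lemma follows.
\end{proof}

\subsection{Approximation by Exponential Sums}

We divide the two rectangles
\[
\cR_\pm=\{\zeta:|\re\zeta|\le X+2,\ \tau\le\pm\im\zeta\le2\}
\]
into at most $B^C$ closed boxes of diameter at most $\rho$, none of which crosses the lines $|\im\zeta|=1$. The boxes in $|\im\zeta|\ge1$ are called \emph{outer}, and the others \emph{inner}. With a small absolute constant $c_1$, put
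\[
\varepsilon=\ee^{-c_1A}\cM+\ee^L\mu,\qquad U_\beta(\zeta)=\varphi(\zeta)+\re(\lambda_\beta\zeta).
\]

\begin{lemma}\label{lem:boxes}
One can assign a sum $h_S\in E$ to each box $S$ such that all outer boxes in $\cR_\pm$ receive the same sum $h^\pm$, and the following statements hold for every cluster $\beta$.
\begin{description}
\item[(a)] $|G-h_S|\le\varepsilon\,\ee^{-\varphi}$ on the $2\rho$-neighborhood of $S$.
\item[(b)] If $\zeta$ is within distance $\rho$ of both $S$ and $S'$, then $\|h_S-h_{S'}\|_\beta\le\varepsilon\,\ee^{-U_\beta(\zeta)}$.
\item[(c)] If $\pm\im\lambda_\beta\le L$ and $\zeta=x\pm2\ii\in\cR_\pm$, then $\|h^\pm\|_\beta\le\varepsilon\,\ee^{-U_\beta(\zeta)}$.
\item[(d)] If $x\in\rr$, $\dist(x,\cX)\ge15\rho$ and $x\pm\ii\tau\in S_\pm$, then
\[
\|h_{S_+}-h_{S_-}-y_x\|_\beta\le\varepsilon\max_\pm\ee^{-U_\beta(x\pm\ii\tau)} .
\]
\end{description}
\end{lemma}

\begin{proof}
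1. Let $S$ be an inner box with center $z$. Lemmas \ref{lem:improve} and \ref{lem:solve} give $h_S\in E$ of order at most $2d$ with
\begin{equation}\label{inner}
|G-h_S|\,\ee^\varphi\le B^{Cd}\ee^{-cAr(z)s(z)}\cM
\end{equation}
on the $2\rho$-neighborhood of $S$.

For the outer boxes we use the Fourier data, and describe the upper case. Let $p$ divide $q_f$. By (\ref{G}), $p(\partial)G$ has the coefficients $p(2\pi\ii k)c_k(f)$, and these are at most $B^{CKN}\mu$ in modulus for $0\le k\le L$. Estimating the other coefficients on a line $\im\zeta=\eta>0$, we obtain for $\eta'\ge\eta+\frac14$
\begin{equation}\label{gap}
\sup_{\im\zeta\ge\eta'}|p(\partial)G|\le B^{CKN}\mu+C\ee^{-2\pi L(\eta'-\eta)}\sup_{\im\zeta=\eta}|p(\partial)G| .
\end{equation}
Put $\varepsilon_0=\mu+\ee^{-L}\cM$. Take $p=q_f$, $\eta=\frac14$ and $\eta'=\frac12$. Then (\ref{Rbound}) and Lemma \ref{lem:solve} give $h^+\in E$ with
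\begin{equation}\label{outer}
|G-h^+|\le B^{CKN}\varepsilon_0\qquad\text{for }|\re\zeta|\le X+5,\ \tfrac34\le\im\zeta\le3 .
\end{equation}
Since $L\ge4\Theta$ and $\Theta\ge AK$, we have $B^{CKN}\ee^\Theta\varepsilon_0\le\varepsilon$. Together with (\ref{gain}), this proves (a).

2. For (b) we apply Lemma \ref{lem:comp} to $h_S-h_{S'}$ on $D(\zeta,\rho)$. For two inner boxes, the loss is $B^{Cd}$, and (\ref{inner}) absorbs it. For an inner and an outer box, the loss is $B^{CKN}$. In this case $r(z)s(z)\ge cK$ in (\ref{inner}), so that both (\ref{inner}) and (\ref{outer}) absorb it. For two outer boxes there is nothing to prove.

3. We prove (c) for the upper sign. Let $\kappa=\|h^+\|_\beta\ee^{\re(\lambda_\beta\zeta)}$. Let $p$ consist of all factors of $q_f$ with zeros outside $\beta$, so that $p(\partial)h^+=p(\partial)h^+_\beta$. Lemma \ref{lem:comp}, (\ref{outer}) and (\ref{gap}) with $\eta=1$, $\eta'=\frac32$ yield
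\[
\kappa\le B^{CKN}\Big(\varepsilon_0+\ee^{-\pi L}\sup_{\im w=1}|p(\partial)G(w)|\Big).
\]
By periodicity, the supremum can be taken over $[x+1,x+2]+\ii$ or over $[x-2,x-1]+\ii$. Choose the side on which $(\re\lambda_\beta)(\re w-x)\le0$. As $\im\lambda_\beta\le L$, we have $|h^+_\beta|\le\ee^{2L}\kappa$ within distance $\rho$ of this segment. By (\ref{cauchy}) and (\ref{outer}), the supremum is at most $B^{CKN}(\varepsilon_0+\ee^{2L}\kappa)$. Since $B^{CKN}\ee^{(2-\pi)L}\le\frac12$, we get $\kappa\le B^{CKN}\varepsilon_0$, and (c) follows.

4. For (d) take $q^*$ from Lemma \ref{lem:improve} with $z=x$. The functions $G_\pm$ of Lemma \ref{lem:G} are holomorphic near $D(x,11\rho)$, and $q^*(\partial)G_-=q^*(\partial)G$ there. Lemma \ref{lem:solve} gives $h\in E$ of order at most $2d$ with
\[
|G_--h|=|G_+-y_x-h|\le B^{Cd}\ee^{-cA}\cM\,\ee^{-\varphi}\qquad\text{on }D(x,10\rho).
\]
Now use (\ref{inner}), and apply Lemma \ref{lem:comp} to $h_{S_-}-h$ at $x-\ii\tau$ and to $h_{S_+}-y_x-h$ at $x+\ii\tau$. The triangle inequality gives (d).
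\end{proof}

\subsection{Reduction of the Order}

Fix $z$ with $0\le\re z\le1$ and $|\im z|\le1$, and let $r=r(z)$. Let $q$ be the minimal annihilator of all pieces that meet $D(z,3r)$ or lie within distance $100\rho$ of a point of $\cP_z$. It divides $q_f$, and
\[
\deg q\le3N(|\cP_z|+1)\le d .
\]

\begin{lemma}\label{lem:reduce}
Let $w\in D(z,r+\rho)$ lie in a box $S$. For every cluster $\beta$ there is $\hat y\in\ker q(\partial)$ with
\[
\|h_S-\hat y\|_\beta\le B^C\varepsilon\,\ee^{-U_\beta(w)} .
\]
\end{lemma}

\begin{proof}
We assume $\im w>0$. The other case follows by reflection, with $-y_x$ in place of $y_x$. Write $U=U_\beta$.

1. Let $\cL$ be a connected subset of $\cR_+$ or $\cR_-$ on which $U\ge b$. Any two boxes $S'$, $S''$ that meet $\cL$ are joined by a chain of distinct boxes in which neighbors share a point of $\cL$. By Lemma \ref{lem:boxes}(b),
\begin{equation}\label{chain}
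\|h_{S'}-h_{S''}\|_\beta\le B^C\varepsilon\,\ee^{-b}.
\end{equation}
If $\pm\im\lambda_\beta\le0$, then $U$ is nondecreasing along vertical segments in $\cR_\pm$ that lead away from the real axis. So (\ref{chain}) and Lemma \ref{lem:boxes}(c) give
\begin{equation}\label{vertical}
\|h_{S'}\|_\beta\le B^C\varepsilon\,\ee^{-U(\zeta)}\qquad\text{for }\zeta\in S'\subset\cR_\pm,\quad\pm\im\lambda_\beta\le0 .
\end{equation}
Thus we can take $\hat y=0$ if $\im\lambda_\beta\le0$. From now on let $\im\lambda_\beta>0$.

2. Let $|x|\le X+1$ and $x+\ii\tau\in S'$. We claim that there is $x'\notin\cX$ with $|x'-x|\le100\rho$ and
\begin{equation}\label{base}
\|h_{S'}-y_{x'}\|_\beta\le B^C\varepsilon\,\ee^{-U(x+\ii\tau)} .
\end{equation}
Move from $x$ in a direction in which $(\re\lambda_\beta)x$ does not decrease. Within distance $100\rho$ we reach a point $x'$ with $\dist(x',\cX)\ge15\rho$. On the segment from $x+\ii\tau$ to $x'+\ii\tau$, the function $U$ drops by at most $1$. Moreover, $U(x'-\ii\tau)\ge U(x'+\ii\tau)$. So (\ref{base}) follows from (\ref{chain}), Lemma \ref{lem:boxes}(d) at $x'$, and (\ref{vertical}) at $x'-\ii\tau$.

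3. Let $\cL$ be the set in Lemma \ref{lem:level} for $\lambda=\lambda_\beta$. Suppose first that it contains a point $x+\ii\tau$ with $x\in\cP_z$ or $|x+\ii\tau-w|\le r$. Then $q$ annihilates the sum $y_{x'}$ in (\ref{base}). By (\ref{chain}) we can take $\hat y=y_{x'}$.

Otherwise $\cL$ contains a point $\zeta$ with $\im\zeta=2$, and (\ref{chain}) gives
\[
\|h_S-h^+\|_\beta\le B^C\varepsilon\,\ee^{-U(w)} .
\]
If $\im\lambda_\beta\le L$, then Lemma \ref{lem:boxes}(c) allows us to take $\hat y=0$. If $\im\lambda_\beta>L$, choose $x\in\re z+\zz$ with $|x-\re\zeta|\le1$ and $(\re\lambda_\beta)(x-\re\zeta)\ge0$. On the segment from $x+\ii\tau$ to $x+\ii$ we have
\[
U\ge U(\zeta)+L-\Theta\ge U(w)-1 .
\]
The upper end of this segment lies in an outer box. Hence (\ref{chain}) and (\ref{base}) show that $\|h^+-y_{x'}\|_\beta\le B^C\varepsilon\,\ee^{-U(w)}$. The piece containing $x'$ is an integer translate of a piece within distance $100\rho$ of $\re z\in\cP_z$. So $q$ annihilates it, and we take $\hat y=y_{x'}$.
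\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $z$ and $q$ be as above. Let $w\in D(z,r)$ with $|\im w|\ge6\rho$, and let $S$ be a box containing $w$. For each cluster, let $w_\beta$ maximize $\re(\lambda_\beta\zeta)$ on $D(w,\rho)$. Lemma \ref{lem:reduce} at $w_\beta$ and Lemma \ref{lem:boxes}(b) give $\hat y^{(\beta)}\in\ker q(\partial)$ with
\[
\|h_S-\hat y^{(\beta)}\|_\beta\le B^C\varepsilon\,\ee^{-U_\beta(w_\beta)} .
\]
The sum $h=\sum_\beta(\hat y^{(\beta)})_\beta$ also belongs to $\ker q(\partial)$. By the choice of $w_\beta$ and Lemma \ref{lem:boxes}(a),
\[
|G-h|\le B^C\varepsilon\,\ee^{-\varphi(w)}\qquad\text{on }D(w,\rho).
\]
Now (\ref{cauchy}) yields $|q(\partial)G(w)|\,\ee^{\varphi(w)}\le B^{Cd}\varepsilon$. The polynomial $q$ does not depend on $w$ and is admissible in (\ref{M}). By periodicity, the points $z$ considered suffice in (\ref{M}). Therefore
\[
\cM\le B^{Cd}\ee^{-c_1A}\cM+B^{Cd}\ee^L\mu .
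\]
Since $A=C_2d\ell$ with large $C_2$, the first term is at most $\cM/2$. Hence $\cM\le2B^{Cd}\ee^L\mu$, and (\ref{Rbound}) gives $|R|\le\ee^{2L}\mu$ on the lines $|\im z|=1/(2\pi)$. Computing the Fourier coefficients of $R$ on these lines, we obtain (\ref{mainineq}).
\end{proof}

\section{Uniqueness of Piecewise Exponential Sums}\label{sec:unique}

\subsection{Determination by Fourier Coefficients}

We return to an arbitrary $P>0$ and to the class (\ref{model}).

\begin{theorem}\label{thm:unique}
There is an absolute constant $C$ with the following property. Let $\Gamma$ be a set of at least $CKN\log^8(2KNP/\delta)$ consecutive integers. Let $f_1,f_2\in\cY^\delta_{K,N}$ satisfy $c_k(f_1)=c_k(f_2)$ for all $k\in\Gamma$. Then
\[
f_1(t)-f_2(t)=\sum_{k\in\Sigma}a_k\,\ee^{2\pi\ii kt/P},\qquad\Sigma\subset\zz\setminus\Gamma,\qquad|\Sigma|\le2N .
\]
If no frequency of the first piece of $f_1$ or of $f_2$ lies in $\frac{2\pi\ii}P(\zz\setminus\Gamma)$, then $f_1=f_2$.
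\end{theorem}

\begin{proof}
Let $k_0$ be a middle element of $\Gamma$, and extend
\[
f(t)=\ee^{-2\pi\ii k_0t}(f_1-f_2)(Pt)
\]
periodically. An interval of length less than $\delta/P$ contains at most one knot from each signal. So $f$ is of type $(K',2N,\delta/P)$ with $K'\le2K$. For large $C$, Theorem \ref{thm:main} applies with a vanishing right side. It shows that $c_k(f)=0$ unless $2\pi\ii k$ is a zero of $q_f$.

Thus $f_1-f_2$ is a trigonometric polynomial whose indices lie outside $\Gamma$. To the right of $0$ it agrees with the difference of the two first pieces. The functions $t^m\ee^{\lambda t}$ are linearly independent on every interval, so its frequencies occur in these pieces. Both claims follow.
\end{proof}

Once $f$ is determined, so are the knots at which its analytic expression changes and the parameters of each piece, see \cite[Theorem 2.1]{DP}. The exception in Theorem \ref{thm:unique} is necessary, since adding $\ee^{2\pi\ii kt/P}$ to a signal changes only $c_k$.

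\begin{remark}
Theorem \ref{thm:main} also covers data that agree only approximately. Let $P=1$, $f_1,f_2\in\cY^\delta_{K,N}$ and $L\ge CKN\log^8(2KN/\delta)$. Let $k\in\zz$ and $0<\kappa\le1$ satisfy $|2\pi\ii k-\lambda|\ge\kappa(1+|\lambda|)$ for all frequencies $\lambda$ of both signals. Then
\[
|c_k(f_1)-c_k(f_2)|\le\kappa^{-2KN}\ee^{2L+|k|}\max_{|j|\le L}|c_j(f_1)-c_j(f_2)| .
\]
This Lipschitz bound is uniform in the knots and amplitudes. Its constant is exponentially large, so it does not assert good conditioning.
\end{remark}

\subsection{Determination by Samples of the Fourier Transform}

Let $\hat f(\omega)=\int_0^Pf(t)\,\ee^{-\ii\omega t}\dd t$. Any amount of oversampling removes the exception.

\begin{corollary}\label{cor:ft}
Let $P<P'\le2P$, and let $\Gamma$ be a set of at least $CKN\log^8(2KNP/\delta)$ consecutive integers, where $C$ is a sufficiently large absolute constant. Then the values $\hat f(2\pi k/P')$, $k\in\Gamma$, determine every $f$ within $\cY^\delta_{K,N}$.
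\end{corollary}

\begin{proof}
Extend the difference of two signals with equal data by zero to $[0,P')$, and then periodically. Their interior knots have distance at least $\delta$ from $0$ and from $P$. Hence an interval of length less than $\delta$ still contains at most two knots, and there are at most $2K$ knots per period. As in the previous proof, the extension is a trigonometric polynomial. It vanishes on $(P,P')$ and is therefore zero.
\end{proof}

\subsection{A Lower Bound}

\begin{theorem}
Let $K\delta\le P$ and let $\Gamma\subset\zz$ be finite. Suppose that the coefficients $c_k(f)$, $k\in\Gamma$, distinguish all $f\in\cY^\delta_{K,N}$ that have no frequency in $\frac{2\pi\ii}P\zz$. Then $|\Gamma|\ge2KN$.
\end{theorem}

\begin{proof}
Fix the knots $t_j=jP/K$. On each piece take $N$ exponentials with nonzero coefficients and distinct frequencies outside $\frac{2\pi\ii}P\zz$. Small changes of these $2KN$ complex parameters give distinct signals. So the data define a continuous injective map from a ball in $\cc^{2KN}$ into $\cc^{|\Gamma|}$. Invariance of domain gives the claim.
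\end{proof}

\section{Conclusions}\label{sec:concl}

For piecewise exponential sums with $K$ pieces of order $N$ and of length at least $\delta\le P/K$, the number of consecutive Fourier coefficients needed for uniqueness lies between $2KN$ and $CKN\log^8(2KNP/\delta)$. This holds for arbitrary complex frequencies, apart from periodic terms that the data cannot see. The improvement over Remark \ref{rem:classic} is asymptotic in $K$, and we have not optimized the constant or the exponent $8$.

Two questions remain open. The first is whether $O(KN)$ coefficients suffice without any condition on the knots. Our proof pays for every scale between $\delta$ and $P$, and it does not give this. The second is whether the signal can be computed in polynomial time from almost linearly many coefficients. The weight in Section \ref{sec:weight} depends on the unknown knots, so the proof does not provide such an algorithm.

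\end{document}
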